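\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\gH}{\hat{\gamma}^{\mathrm{H2}}}

\title{Efficient hybrid-Hill estimation for any top fraction\\ of block maxima under rough trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid-Hill estimator joins the block maxima and peaks-over-threshold methods by applying Hill's statistic to the $k_0$ largest of $k$ block maxima. Neves and Xu showed that it is asymptotically normal, with variance $\gamma^2$, for identically distributed data and $k_0=o(k^{1/3})$. This paper constructs a corrected version that is asymptotically normal at rate $\sqrt{k_0}$ for every limiting fraction $k_0/k\to p\in[0,1)$, under an unknown trend of any H\"older smoothness $s>0$. If $s>1/4$, and in particular if there is no trend, its variance is $\gamma^2$ for $p=0$ and strictly smaller for $p>0$. Rougher trends leave the rate intact but raise the variance in steps, through the values $\gamma^2,4\gamma^2,9\gamma^2,\ldots$ when $p=0$. A matching minimax bound shows that both the heights and the locations of the steps are sharp. For the whole sample of block maxima, the optimal variance is $6\gamma^2/\pi^2$ if $s>1/4$, and $\gamma^2/\sum_{j\ge J}j^{-2}$ if $1/(2J+2)<s<1/(2J)$.
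\end{abstract}

%=====================================================
\section{Introduction}

A positive extreme value index $\gamma$ is usually estimated either from block maxima (BM) or from peaks over a threshold (POT); \citet{BZ21} compare the two approaches. \citet{NX25} combined them by placing the threshold on the BM themselves. Their procedure needs only the maxima to have been recorded, it does not need long blocks, and it ignores the small maxima, for which an extreme value model is least credible.

Let $M_1,\ldots,M_k$ be the maxima of $k$ consecutive blocks of $m$ observations each, let $n=mk$, and write $M_{1:k}\le\dots\le M_{k:k}$ for the order statistics. The hybrid-Hill (H2) estimator is the statistic of \citet{Hill75} computed from the BM,
\begin{equation}\label{eq:H2}
\gH(k_0):=\frac1{k_0}\sum_{i=0}^{k_0-1}\log M_{k-i:k}-\log M_{k-k_0:k}.
\end{equation}
The main result of \citet[Theorem 6]{NX25} concerns independent and identically distributed (i.i.d.) observations under a second order condition with parameter $\rho\le0$. It states that $\sqrt{k_0}(\gH-\gamma)$ is asymptotically normal with variance $\gamma^2$ and a bias governed by $\max(\rho,-1)$. It requires a sequence $\vartheta_k$ with $\sqrt k\,\vartheta_k^{-3}\to0$ and $\vartheta_kk_0=o(\sqrt k)$, and hence $k_0=o(k^{1/3})$. The authors also propose a bias reduction and an extension to trends, without limit theorems for either.

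The exponent $1/3$ is easily raised to $2/3$. There the estimator \eqref{eq:H2} meets a real obstacle: taking maxima creates a bias of order $k_0/k$, even for exactly Fr\'echet data. Under a trend this bias depends on an unknown function, which can be estimated only slowly if it is rough. This paper removes the obstacle and determines the exact cost of doing so.

To describe the result, suppose that the frequency of extremes follows a trend with H\"older exponent $s\in(0,1]$, and put
\begin{equation}\label{eq:Bj}
B_j:=\sqrt{k_0}\,\Bigl(\frac{k_0}{k}\Bigr)^{j}k^{-s(j+1)},\qquad j=0,1,2,\ldots
\end{equation}
There is always an integer $J\ge1$ with $B_J\to0$. For any such $J$, Theorem~\ref{Thm:AN} gives an explicit correction $\hat\gamma_J$ of the H2 estimator which is asymptotically normal at rate $\sqrt{k_0}$, with variance $\gamma^2v_J$, whenever $k_0/k\to p<1$. Its bias involves only the second order behaviour of the parent distribution. The variance factor is $v_J=J^2$ if $p=0$, and $v_1<1$ if $p>0$. Theorem~\ref{Thm:Minimax} shows that no estimator based on the same exceedances does better, provided that $J=1$ or $B_{J-1}\to\infty$. It also gives the optimal variance, at rate $\sqrt k$, when all the BM may be used:
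\begin{center}
\begin{tabular}{l|cccc}
smoothness & $s>\frac14$ & $\frac16<s<\frac14$ & $\frac18<s<\frac16$ & $\frac1{2J+2}<s<\frac1{2J}$\\[3pt]\hline
optimal variance$/\gamma^2$\rule{0pt}{14pt} & $6/\pi^2\approx0.608$ & $\approx1.551$ & $\approx2.532$ & $1/\sum_{j\ge J}j^{-2}$
\end{tabular}
\end{center}
The first entry is the variance of the Fr\'echet maximum likelihood estimator for stationary data \citep{BS18}. So an unknown trend costs nothing above smoothness $1/4$, and only a constant factor below it.

\subsection{Structure of the paper}

All limits are taken as $k\to\infty$. The block length $m=m(k)\ge1$ may be fixed or may grow. The BM are independent, with
\begin{equation}\label{eq:model}
P(M_i\le y)=F_i(y)^{m\,c(i/k)},\qquad i=1,\ldots,k,
\end{equation}
where the distribution functions $F_i$ and the trend $c:[0,1]\to(0,\infty)$ are unknown and may depend on $k$. With $V_i(z):=F_i^{\leftarrow}(e^{-1/z})$ and i.i.d.\ standard exponential variables $E_i$, we may and do take $M_i=V_i\bigl(m\,c(i/k)/E_i\bigr)$. The setting of \citet{NX25} is $F_i\equiv F$ and $c\equiv1$.

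\medskip
\emph{Condition T.} For some $s\in(0,1]$, the seminorm $[c]_s:=\sup_{w\ne w'}|c(w)-c(w')|/|w-w'|^s$ is bounded in $k$, and $c$ converges uniformly to a positive function $c_0$ with $\int_0^1c_0=1$.

\medskip
Throughout, $k_0\to\infty$ and $k_0/k\to p\in[0,1)$; the only exception is part (ii) of Theorem~\ref{Thm:Minimax}, where $k_0=k$. Define $\omega=\omega(k)$ by
\begin{equation}\label{eq:omega}
\int_0^1\bigl(1-e^{-\omega c_0(w)}\bigr)\,dw=\frac{k_0}{k},\qquad\text{and put }\ \tau:=\frac m\omega .
\end{equation}
Then $\omega$ has a finite limit $\omega_p$, and $k_0/(k\omega)\to\kappa\in(0,1]$. If $p=0$ then $\omega_p=0$, $\kappa=1$ and $\tau\sim n/k_0$. Otherwise $\kappa=p/\omega_p$. Let $h_\rho(t):=(t^{-\rho}-1)/\rho$, read as $-\log t$ if $\rho=0$.

\medskip
\emph{Condition C.} There are $\gamma>0$, $\rho\le0$, $\lambda\in\mathbb R$ and constants $u_k>0$ such that
\begin{equation*}
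\max_{i\le k}\ \sup_{0<t\le2}\ t^{1/16}\,\Bigl|\sqrt{k_0}\Bigl(\log\frac{V_i(\tau/t)}{u_k}+\gamma\log t\Bigr)-\lambda h_\rho(t)\Bigr|\longrightarrow0 .
\end{equation*}

Condition C is weaker than the usual assumptions. Suppose that $V_i\equiv V$ satisfies Condition A2 of \citet{NX25}, that is, for some function $A\to0$ of eventually constant sign,
\begin{equation}\label{eq:A2}
\lim_{z\to\infty}\frac{\log V(zx)-\log V(z)-\gamma\log x}{A(z)}=\frac{x^\rho-1}{\rho},\qquad x>0.
\end{equation}
Then Condition C holds as soon as $n/k_0\to\infty$ and $\sqrt{k_0}A(\tau)\to\lambda$. It also covers tails that are only asymptotically proportional; see Appendix~\ref{App:C}.

\textbf{Section~\ref{Sec:H2}} expands the uncorrected H2 estimator, which later serves as a preliminary estimator. \textbf{Section~\ref{Sec:Main}} constructs $\hat\gamma_J$ and proves its asymptotic normality. \textbf{Section~\ref{Sec:Opt}} proves optimality. The proofs of the supporting lemmas are collected in \textbf{Section~\ref{Sec:Proofs}}, and the constants are evaluated in Appendix~\ref{App:const}.

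\subsection{Notation}

The letter $C$ denotes constants free of $k$ and $i$, and $\Phi$ is the standard normal distribution function. For $x\ge0$ and $l\ge1$, put
\begin{equation*}
\langle f_1,f_2\rangle_x:=\int_0^1f_1(t)f_2(t)e^{-xt}\,dt,\qquad \phi_l(t):=\frac{(-t)^{l-1}}{(l-1)!}.
\end{equation*}
Given $J\ge1$, let $a_x$ be the residual of $\log t$ after orthogonal projection, for $\langle\cdot,\cdot\rangle_x$, on the span of $\phi_1,\ldots,\phi_J$. Let $I_J(x):=\langle a_x,a_x\rangle_x>0$. With $x(w):=\omega_pc_0(w)$, the variance and bias factors are
\begin{equation}\label{eq:vmu}
v_J:=\frac{\kappa}{\int_0^1c_0(w)I_J(x(w))\,dw},\qquad
\mu_J:=-(1-\rho)\,\frac{\int_0^1c_0(w)\langle a_{x(w)},h_\rho\rangle_{x(w)}\,dw}{\int_0^1c_0(w)I_J(x(w))\,dw}.
\end{equation}

\subsection{Identically and non-identically distributed maxima}

For i.i.d.\ data and fixed $m$, the classical theory of Hill's estimator \citep[Theorem 3.2.5]{dHF06} can be applied to $F^m$. So can its bias reductions, by kernel weights \citep{CDM85} or by direct correction \citep{CGP05}. All of these need $k_0/k\to0$. Likelihood estimators that use the whole sample of BM are treated by \citet{BS18}, \citet{DF19} and \citet{OZ20}, under stationarity. Left-censoring of the BM likelihood is a familiar device \citep[see, e.g.,][]{BD26}. With no trend and $J=1$, the estimator $\hat\gamma_J$ rests on the efficient score of the censored Fr\'echet likelihood, and that score is not new.

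For non-identically distributed data, the closest results are the central limit theorems for Hill's estimator of \citet{EHZ16}, whose skedasis function corresponds to $c_0$, and of \citet{EH23} and \citet{DHS26}. They concern a vanishing top fraction, and Theorem~\ref{Thm:H2} below is of the same kind. If the values $c(i/k)$ are instead drawn independently from an unknown law and the $F_i$ are Fr\'echet, the variables $1/M_i$ follow the Weibull mixture model of \citet{Hon90} and \citet{Ish96}. The parametric rate is then unattainable \citep{Ish99}. The contribution here is Theorems~\ref{Thm:AN} and~\ref{Thm:Minimax}: any positive smoothness gives the full rate, and the optimal constant is found for each top fraction.

Several tools are borrowed. Projecting a score off higher derivatives of the likelihood follows \citet{WL96}, and removing the remaining bias by nearly degenerate $U$-statistics follows \citet{RLTV08}. The operator $\cM_x$ below is the hazard-rate isometry of \citet{EJ90}. The lower bound uses independent perturbations at the design points with prescribed moments, as \citet{WBCL08} do for variance estimation in Gaussian regression. Smoothness $1/4$ is critical there too, but in that problem it is the rate that deteriorates below $1/4$.

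%=====================================================
\section{The H2 estimator as a preliminary estimator}\label{Sec:H2}

\begin{thm}\label{Thm:H2}
Assume Conditions T and C.
\begin{itemize}
\item[(i)] If $p=0$, there are random variables $P_k\cd N(0,1)$ such that
\begin{equation*}
\sqrt{k_0}\bigl(\gH(k_0)-\gamma\bigr)=\gamma P_k+\frac{\lambda}{1-\rho}+\frac{k_0^{3/2}}{k}\Bigl(\frac\gamma4\int_0^1c_0^2+o_p(1)\Bigr)+o_p(1).
\end{equation*}
\item[(ii)] For every $p\in[0,1)$, the estimator $\tilde\gamma:=\gH(k_1)$ with $k_1:=\lceil k_0^{2/3}\rceil$ satisfies $\tilde\gamma=\gamma+O_p(k_0^{-1/3})$.
\end{itemize}
\end{thm}

With $c\equiv1$ and $k_0=o(k^{1/3})$, part (i) gives the limit law of \citet{NX25}. It also shows that the normalised error diverges once $k_0/k^{2/3}\to\infty$. The proof is a reduction to the next lemma.

\begin{lem}\label{Lem:ideal}
Assume Condition T and let $S_1,\ldots,S_k$ be independent exponential variables with rates proportional to $c(i/k)$. If $\ell\to\infty$ and $\ell/k\to0$, then for some $P_k\cd N(0,1)$,
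\begin{equation*}
H(\ell):=\frac1\ell\sum_{j=1}^{\ell}\log\frac{S_{\ell+1:k}}{S_{j:k}}=1+\frac{P_k}{\sqrt\ell}+\frac{\ell}{4k}\int_0^1c_0^2+o_p\Bigl(\frac1{\sqrt\ell}+\frac\ell k\Bigr).
\end{equation*}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{Thm:H2}]
Put $S_i:=E_i/(\omega c(i/k))$, so that $M_i=V_i(\tau/S_i)$. The rates of the $S_i$ have a sum of order $k_0$, whence $P(S_{1:k}<k_0^{-2})\to0$. For $\varepsilon\in(0,1]$ let
\begin{equation*}
f_\pm(t):=-\gamma\log t+k_0^{-1/2}\bigl(\lambda h_\rho(t)\pm\varepsilon t^{-1/16}\bigr).
\end{equation*}
On $[k_0^{-2},2]$ we have $tf_\pm'(t)=-\gamma+O(k_0^{-3/8})$, so both functions decrease there for large $k$. By Condition C they enclose $\log(V_i(\tau/t)/u_k)$ on this interval. For $t>2$, monotonicity gives $V_i(\tau/t)\le u_ke^{f_+(2)}$. Hence, if $S_{1:k}\ge k_0^{-2}$ and $S_{j:k}\le2$,
\begin{equation}\label{eq:sandwich}
f_-(S_{j:k})\le\log(M_{k-j+1:k}/u_k)\le f_+(S_{j:k}).
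\end{equation}

For (ii), the number of $S_i$ below $2$ is of order $k_0$, so \eqref{eq:sandwich} holds for all $j\le k_1+1$ with probability tending to one. Thus $\tilde\gamma=\gamma H(k_1)+O_p(k_0^{-3/8})$. Lemma~\ref{Lem:ideal} gives the claim, as $k_1/k=O(k_0^{-1/3})$.

For (i), the rates tend to zero uniformly and sum to $k_0(1+o(1))$. By Chebyshev's inequality, $k_0^{-1}\sum_if(S_i)\one\{S_i\le t\}\cp\int_0^tf$ for all $f\in L^2(0,2)$ and $t\le2$. Taking $f=1$ gives $S_{k_0+1:k}\cp1$. Taking $f=h_\rho$ and $f(t)=t^{-1/16}$, we deduce from \eqref{eq:sandwich} and $h_\rho(1)=0$ that
\begin{equation*}
\Bigl|\sqrt{k_0}\bigl(\gH(k_0)-\gamma H(k_0)\bigr)-\lambda\int_0^1h_\rho\Bigr|\le3\varepsilon+o_p(1).
\end{equation*}
Here $\int_0^1h_\rho=1/(1-\rho)$ and $\varepsilon$ is arbitrary, so Lemma~\ref{Lem:ideal} completes the proof.
\end{proof}

%=====================================================
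\section{Corrected H2 estimator based on a top fraction of the BM}\label{Sec:Main}

Above a high threshold $u$, the variable $(M_i/u)^{-1/\gamma}$ is nearly exponential, with a rate that follows the trend. We use it only if it is below $1$. For $x\ge0$ and $f\in L^2(0,1)$, define
\begin{equation*}
\cM_xf(t):=f(t)\one\{t<1\}-x\int_0^{\min(t,1)}f(v)\,dv,\qquad t>0,
\end{equation*}
which is constant on $t\ge1$. If $T$ is exponential with rate $x+d$, then
\begin{align}
E\,\cM_xf(T)&=d\int_0^1f(t)e^{-(x+d)t}\,dt=\sum_{l\ge1}\langle f,\phi_l\rangle_x\,d^{\,l},\label{eq:mean}\\
E\,\bigl(\cM_xf(T)\bigr)^2&=x\langle f,f\rangle_x\qquad\text{if }d=0.\label{eq:iso}
\end{align}
The first identity is Fubini's theorem. The second follows from $(f-x\bar f)^2e^{-xt}=f^2e^{-xt}-x(\bar f^{\,2}e^{-xt})'$, where $\bar f(t)=\int_0^tf$.

For $J=1$ and $x=0$ we have $\cM_xa_x(t)=(1+\log t)\one\{t<1\}$, the estimating function of the H2 estimator. In general, \eqref{eq:mean} shows that $\cM_xa_x$ has mean $O(|d|^{J+1})$ when the rate is misjudged by $d$. A local estimate of the rate has an error much larger than the differences between the rates of neighbouring blocks. The construction below replaces this error by those differences, at no cost in asymptotic variance.

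\subsection{Construction}

Fix $J\ge1$ with $B_J\to0$, and an integer $L\ge\max(J+1,3/s)$. Choose integers $g\to\infty$ with $g=O(\log k_0)$ and $g^{J+1}B_J\to0$.

\emph{Step 1: groups.} Split the blocks into $k':=\lfloor k/(g+2)\rfloor$ runs of $g+2$ consecutive blocks, dropping any remainder. The first maximum in each run goes to the \emph{threshold sample} and the second to the \emph{rate sample}. The other $g$ indices form a \emph{group} $G$.

\emph{Step 2: threshold and local rates.} Let $\hat u$ be the $\lceil k_0/(g+2)\rceil$-th largest value in the threshold sample. Divide the runs into $\lceil k_0^{1/4}\rceil$ consecutive stretches whose lengths differ by at most one. Define $x_G$ by letting $e^{-x_G}$ be the proportion of the rate sample, within the stretch containing $G$, that does not exceed $\hat u$.

\emph{Step 3: estimating function.} Let $b_{x,1},\ldots,b_{x,L}$ be the polynomials of degree less than $L$ with $\langle b_{x,r},\phi_l\rangle_x=\one\{r=l\}$ for $1\le l\le L$. Given $G$ and positive numbers $(t_i)_{i\in G}$, write $x=x_G$, $\xi_{i,0}:=1$ and $\xi_{i,r}:=\cM_xb_{x,r}(t_i)$. Let $U_{r,q}$ be the average of $\xi_{i,r}\,\xi_{j_1,1}\cdots\xi_{j_q,1}$ over all tuples $(i,j_1,\ldots,j_q)$ of distinct members of $G$. Put
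\begin{equation}\label{eq:Psi}
K_G:=g\sum_{l=J+1}^{L}\langle a_x,\phi_l\rangle_x\sum_{q=1}^{l}(-1)^q\binom lq U_{l-q,q},\qquad
\Psi(\mathbf t):=\sum_G\Bigl(\sum_{i\in G}\cM_{x_G}a_{x_G}(t_i)+K_G\Bigr).
\end{equation}
For an index with $t_i<1$, let $\partial_i$ denote differentiation with respect to $\log t_i$. Every sum involving $\partial_i$ runs over these indices only. Set $D(\mathbf t):=\sum_i(\log t_i)\,\partial_i\Psi(\mathbf t)$.

\emph{Step 4: one Newton step.} With $\tilde\gamma$ from Theorem~\ref{Thm:H2}(ii), let $\hat t_i:=(\max(M_i,\hat u)/\hat u)^{-1/\tilde\gamma}$ and
\begin{equation}\label{eq:est}
\hat\gamma_J:=\tilde\gamma\,\Bigl(1+\frac{\Psi(\hat{\mathbf t})}{D(\hat{\mathbf t})}\Bigr).
\end{equation}
If any step is undefined, set $\hat\gamma_J=1$; the proof below shows that this has vanishing probability. With probability tending to one, the estimator uses only the values and positions of the $k_0(1+o_p(1))$ largest BM.

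\subsection{Asymptotic normality}

\begin{thm}\label{Thm:AN}
Assume Conditions T and C, with $k_0\to\infty$ and $k_0/k\to p\in[0,1)$. If $J\ge1$ and $B_J\to0$, then
\begin{equation*}
\sqrt{k_0}\,\bigl(\hat\gamma_J-\gamma\bigr)\cd N\bigl(\lambda\mu_J,\ \gamma^2v_J\bigr),
\end{equation*}
with $v_J$ and $\mu_J$ as in \eqref{eq:vmu}. If $p=0$, then $v_J=J^2$ and $\mu_1=1/(1-\rho)$. If $p>0$, then $v_1<1$.
\end{thm}

\begin{rem}
If $s>1/4$, then $B_1\to0$ whatever $k_0$ is. For i.i.d.\ data under \eqref{eq:A2}, the limit $N(\lambda/(1-\rho),\gamma^2)$ therefore holds for $\hat\gamma_1$ for all block lengths and all $k_0=o(k)$ with $\sqrt{k_0}A(n/k_0)\to\lambda$. The parameter $\max(\rho,-1)$ plays no part. For instance, if $m$ is fixed and $|A(z)|$ is of order $z^\rho$ with $\rho<-1$, the error of $\hat\gamma_1$ can be made of order $n^{\rho/(1-2\rho)}$. The best order for $\gH$ in Theorem~\ref{Thm:H2} is $n^{-1/3}$, and the range $k_0=o(k^{1/3})$ does not reach $n^{-1/6}$.
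\end{rem}

The proof needs two lemmas, both under the assumptions of Theorem~\ref{Thm:AN}. Put
\begin{equation*}
x_i:=-m\,c(i/k)\log F_i(\hat u),\qquad T_i:=E_i/x_i,
\end{equation*}
and let $\mathbf T$ collect the $T_i$ of all group members. Given the threshold and rate samples, these are independent exponential variables with rates $x_i$.

\begin{lem}\label{Lem:pilot}
There are events $\mathcal E_k$, determined by the threshold and rate samples and with $P(\mathcal E_k)\to1$, such that the following hold uniformly on $\mathcal E_k$, for all groups $G$ and all $i,j\in G$:
\begin{itemize}
\item[(a)] $x_i=\omega c_0(i/k)(1+o(1))$ and $|x_i-x_j|\le C\omega\{(g/k)^s+k_0^{-1/2}\}$;
\item[(b)] $|x_i-x_G|\le C\omega k_0^{-s/5}$;
\item[(c)] $M_i>\hat u$ if and only if $T_i<1$, and in that case
\begin{equation*}
\log(M_i/\hat u)=-\gamma\log T_i+R_i,\qquad\sqrt{k_0}\,R_i=\lambda h_\rho(T_i)+o(1)\,T_i^{-1/16}.
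\end{equation*}
\end{itemize}
\end{lem}

\begin{lem}\label{Lem:Psi}
The function $\Psi$ has the following properties:
\begin{itemize}
\item[(a)] on $\mathcal E_k$, $|\partial_i\Psi(\mathbf t)|+\sum_j|\partial_j\partial_i\Psi(\mathbf t)|\le C$ for all $\mathbf t$ and all $i$ with $t_i<1$;
\item[(b)] $k_0^{-1/2}\,\Psi(\mathbf T)\cd N(0,1/v_J)$;
\item[(c)] $k_0^{-1}D(\mathbf T)\cp-1/v_J$ and $k_0^{-1}\sum_ih_\rho(T_i)\,\partial_i\Psi(\mathbf T)\cp\mu_J/v_J$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{Thm:AN}]
We work on $\mathcal E_k$. By Lemma~\ref{Lem:pilot}(c), the set $\mathcal I$ of group members with $T_i<1$ is also the set of those with $\hat t_i<1$. Since $\sum_ix_i=O(k_0)$, Markov's inequality gives
\begin{equation*}
|\mathcal I|\le\sum_{i\in\mathcal I}T_i^{-1/16}=O_p(k_0),\qquad P\bigl(\min_iT_i<k_0^{-2}\bigr)\to0.
\end{equation*}
In particular $\max_{i\in\mathcal I}|R_i|=O_p(k_0^{-3/8})$. Let $\delta:=\gamma/\tilde\gamma-1$, which is $O_p(k_0^{-1/3})$ by Theorem~\ref{Thm:H2}(ii). Uniformly in $i\in\mathcal I$,
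\begin{equation*}
\log\hat t_i-\log T_i=\delta\log T_i-R_i/\tilde\gamma=O_p(k_0^{-1/3}\log k_0).
\end{equation*}
Apply Taylor's formula in the variables $(\log t_i)_{i\in\mathcal I}$, on the convex set $(-\infty,0)^{\mathcal I}$. By Lemma~\ref{Lem:Psi}(a),
\begin{align*}
\Psi(\hat{\mathbf t})&=\Psi(\mathbf T)+\delta D(\mathbf T)-\tilde\gamma^{-1}\sum_iR_i\,\partial_i\Psi(\mathbf T)+O_p(k_0^{1/3}\log^2k_0),\\
D(\hat{\mathbf t})&=D(\mathbf T)+O_p(k_0^{2/3}\log^2k_0).
\end{align*}
Lemma~\ref{Lem:pilot}(c) and parts (a) and (c) of Lemma~\ref{Lem:Psi} give $\sum_iR_i\partial_i\Psi(\mathbf T)=\sqrt{k_0}\,(\lambda\mu_J/v_J+o_p(1))$. Moreover $\delta D(\mathbf T)/D(\hat{\mathbf t})=\delta+o_p(k_0^{-1/2})$ and $\tilde\gamma(1+\delta)=\gamma$. Substituting in \eqref{eq:est},
\begin{equation*}
\sqrt{k_0}\,(\hat\gamma_J-\gamma)=-\gamma v_J\,k_0^{-1/2}\,\Psi(\mathbf T)+\lambda\mu_J+o_p(1).
\end{equation*}
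The limit law follows from Lemma~\ref{Lem:Psi}(b), and the values of the constants from Proposition~\ref{Prop:const}.
\end{proof}

%=====================================================
\section{Optimal variance for a given top fraction $k_0/k$}\label{Sec:Opt}

The factor $v_J$ cannot be improved even if the tails are exactly Fr\'echet and the trend is known up to a vanishing error. Fix a positive $c_0$ with $[c_0]_s<\infty$ and $\int_0^1c_0=1$, and consider the submodel of \eqref{eq:model} given by
\begin{equation}\label{eq:Frechet}
P_{\gamma,c}(M_i\le y)=\exp\bigl\{-\omega\,c(i/k)\,y^{-1/\gamma}\bigr\},\qquad y>0.
\end{equation}
Here $\gamma>0$, and $c$ ranges over
\begin{equation*}
\mathcal C_k:=\bigl\{c:\ [c-c_0]_s\le1,\ \|c-c_0\|_\infty\le1/\log k_0\bigr\}.
\end{equation*}
By \eqref{eq:omega}, about $k_0$ of the BM exceed $1$. For $z>0$, define the minimax risk
\begin{equation*}
\mathcal R_k(z):=\inf_{\check\gamma}\ \sup_{\gamma>0,\ c\in\mathcal C_k}P_{\gamma,c}\Bigl(\sqrt{k_0}\,\bigl|\check\gamma/\gamma-1\bigr|>z\Bigr).
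\end{equation*}

\begin{thm}\label{Thm:Minimax}
Consider either of the following problems.
\begin{itemize}
\item[(i)] \emph{Top fraction.} Here $k_0\to\infty$, $k_0/k\to p\in[0,1)$, the estimators $\check\gamma$ are functions of $(\max(M_i,1))_{i\le k}$, and $v_J$ is given by \eqref{eq:vmu}.
\item[(ii)] \emph{Whole sample.} Here $k_0:=k$, $\omega:=1$, the estimators are functions of $(M_i)_{i\le k}$, and $v_J:=1/\sum_{j\ge J}j^{-2}$.
\end{itemize}
Let $J\ge1$ and $z>0$. Then
\begin{align*}
\limsup_{k\to\infty}\mathcal R_k(z)&\le2\Phi\bigl(-z/\sqrt{v_J}\bigr)\qquad\text{if }B_J\to0,\\
\liminf_{k\to\infty}\mathcal R_k(z)&\ge2\Phi\bigl(-z/\sqrt{v_J}\bigr)\qquad\text{if }J=1\text{ or }B_{J-1}\to\infty.
\end{align*}
\end{thm}

\begin{rem}
Let $k_0$ be of order $k^\beta$ with $0<\beta\le1$, and put $\zeta:=(2-\beta)/\{2(1-\beta+s)\}$. Unless $\zeta\in\{2,3,\ldots\}$, the two bounds coincide for $J=\max(1,\lfloor\zeta\rfloor)$. With $\beta=1$, problem (ii) gives the table in the introduction. For $p=0$, the variance $\gamma^2$ is attainable if $k_0=o(k^{(2+4s)/3})$, whereas the optimal variance is at least $4\gamma^2$ if $k_0/k^{(2+4s)/3}\to\infty$. At a transition point $\zeta=J\ge2$, the theorem only places the risk between the values for $v_{J-1}$ and $v_J$. Its exact value there is left open, as is adaptation to unknown $s$.
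\end{rem}

The lower bound comes from a least favourable family of random trends.

\begin{lem}\label{Lem:LAN}
In either problem, suppose that $J=1$ or $B_{J-1}\to\infty$. For each $\theta\in\mathbb R$ and all large $k$ there is a prior on $\mathcal C_k$ with the following property. Let $P_{k,\theta}$ be the law of the observations when $c$ is drawn from this prior and $1/\gamma=1+\theta/\sqrt{k_0}$. Then, under $P_{k,0}$,
\begin{equation}\label{eq:LAN}
\log\frac{dP_{k,\theta}}{dP_{k,0}}=\theta\Delta_k-\frac{\theta^2}{2v_J}+o_p(1),\qquad\Delta_k\cd N(0,1/v_J),
\end{equation}
where $\Delta_k$ does not depend on $\theta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{Thm:Minimax}]
\emph{Lower bound.} Under \eqref{eq:LAN}, the H\'ajek--Le Cam minimax theorem \citep[Theorem 3.11.5]{vdVW96} states that, for any statistics $Y_k$ and any $z'>0$,
\begin{equation*}
\sup_{\Theta\subset\mathbb R\text{ finite}}\ \liminf_{k\to\infty}\ \max_{\theta\in\Theta}P_{k,\theta}\bigl(|Y_k-\theta|>z'\bigr)\ge2\Phi\bigl(-z'/\sqrt{v_J}\bigr).
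\end{equation*}
Take $Y_k=\sqrt{k_0}(1-\check\gamma)$, so that $\sqrt{k_0}(\check\gamma/\gamma-1)=\theta-(1+\theta/\sqrt{k_0})Y_k$. If $z'>z$ and $k$ is large, this exceeds $z$ in modulus whenever $|Y_k-\theta|>z'$. A supremum over $\mathcal C_k$ dominates an average over a prior. Letting $z'\downarrow z$ gives the lower bound.

\emph{Upper bound.} Under \eqref{eq:Frechet} the law of $\hat\gamma_J/\gamma$ does not depend on $\gamma$, apart from the event where the estimator is undefined. Conditions T and C hold with $\lambda=0$ along every sequence $c\in\mathcal C_k$, whatever number of top BM is used. So the convergence in Theorem~\ref{Thm:AN} is uniform in $\gamma$ and $c$.

In problem (i), use $\hat\gamma_J$ with $\lfloor(1-\varepsilon)k_0\rfloor$ in place of $k_0$. With probability tending to one, both $\hat u$ and $M_{k-k_1:k}$ then exceed $1$, and the estimator is unchanged when $M_i$ is replaced by $\max(M_i,1)$. Now let $\varepsilon\downarrow0$ and use the continuity of \eqref{eq:vmu} in $p$.

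In problem (ii), use $\hat\gamma_J$ with $\lfloor pk\rfloor$ top BM, where $0<p<1$. At rate $\sqrt k$ its variance factor is $1/\int_0^1x(w)I_J(x(w))\,dw$. As $p\uparrow1$ we have $\min_wx(w)\to\infty$, so this factor tends to $1/\sum_{j\ge J}j^{-2}$ by Proposition~\ref{Prop:const}.
\end{proof}

%=====================================================
\section{Proofs}\label{Sec:Proofs}

\begin{proof}[Proof of Lemma~\ref{Lem:ideal}]
Since $H(\ell)$ is scale invariant, we may assume that the rates $y_i$ sum to $\ell$. Then $\max_iy_i\to0$ and $\bar y:=\ell^{-1}\sum_iy_i^2\sim(\ell/k)\int_0^1c_0^2$. Uniformly on $[0,2]$,
\begin{equation}\label{eq:intensity}
\frac1\ell\sum_iy_ie^{-y_it}=1-\bar y\,t+o(\bar y).
\end{equation}
Let $N(t):=\ell^{-1}\sum_i\one\{S_i\le t\}$ and $\eta:=\ell^{-1/2}+\bar y$, so that $N(1)=1+O_p(\eta)$. For fixed $z$, the variable $\{N(1+z\eta)-N(1)\}/\eta$ has mean $z+o(1)$ and variance at most $|z|/(\ell\eta)\to0$. By monotonicity it converges to $z$ in probability locally uniformly in $z$. As $S:=S_{\ell+1:k}$ satisfies $N(S)=1+1/\ell$, it follows that $S-1=1-N(1)+o_p(\eta)$. Therefore
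\begin{equation*}
H(\ell)=\int_0^SN(t)\frac{dt}t=\int_0^1N(t)\frac{dt}t+(S-1)(1+o_p(1))
=1-\frac1\ell\sum_i(1+\log S_i)\one\{S_i\le1\}+o_p(\eta).
\end{equation*}
By \eqref{eq:intensity}, the last sum has mean $-\ell\bar y\{\int_0^1t(1+\log t)\,dt+o(1)\}=-\ell\bar y\{1/4+o(1)\}$. Its variance is $\ell(1+o(1))$, and the fourth moments of its terms sum to $O(\ell)$. Lyapunov's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:pilot}]
By the definition of $V_i$, for $t>0$ and any $u$,
\begin{equation}\label{eq:switch}
V_i(\tau/t)>u\iff t<-\tau\log F_i(u).
\end{equation}
So Condition C gives $-\tau\log F_i(u_kt^{-\gamma})\to t$ uniformly in $i$, for each $t\in(0,2)$. The number of maxima in the threshold sample above $u_kt^{-\gamma}$ therefore has mean $(1+o(1))\,k'\int_0^1(1-e^{-\omega tc_0})$, and variance at most its mean. Divided by $k_0/(g+2)\to\infty$, the mean has a limit that is below $1$ for $t<1$ and above $1$ for $t>1$. Hence $t^*:=(\hat u/u_k)^{-1/\gamma}\cp1$. From now on we restrict to an event $\{|t^*-1|\le\eta_k\}$ of probability tending to one, where $\eta_k\to0$.

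Put $t_i^*:=-\tau\log F_i(\hat u)$. For $\varepsilon>0$, apply Condition C at $t=t^*\exp(\pm\varepsilon/\sqrt{k_0})$, where $h_\rho(t)=o(1)$. This gives $\log(V_i(\tau/t)/\hat u)=(\mp\gamma\varepsilon+o(1))/\sqrt{k_0}$. By \eqref{eq:switch}, uniformly in $i\le k$,
\begin{equation}\label{eq:tstar}
t_i^*=t^*\bigl(1+o(k_0^{-1/2})\bigr),\qquad x_i=\omega\,c(i/k)\,t_i^*.
\end{equation}
Together with Condition T, this proves (a).

Next, $M_i=V_i(\tau/(t_i^*T_i))$, so \eqref{eq:switch} gives the equivalence in (c). If $T_i<1$, then
\begin{equation*}
R_i=\Bigl(\log\frac{V_i(\tau/(t_i^*T_i))}{u_k}+\gamma\log(t_i^*T_i)\Bigr)+\gamma\log\frac{t^*}{t_i^*}.
\end{equation*}
The rest of (c) follows from Condition C, \eqref{eq:tstar} and the boundedness of $th_\rho'(t)$ on $(0,2]$.

For (b), condition on $\hat u$. The events $\{M_i\le\hat u\}$ in the rate sample are independent, with probabilities $e^{-x_i}=1-O(\omega)$. A stretch contains at least $k/(Cgk_0^{1/4})$ of them, and $k\omega$ is of order $k_0$. By Chebyshev's inequality, the probability that the proportion in some stretch differs from its mean by more than $\omega k_0^{-1/5}$ is at most
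\begin{equation*}
Ck_0^{1/4}\cdot\frac{\omega\,gk_0^{1/4}/k}{\omega^2k_0^{-2/5}}\le Cgk_0^{-1/10}\to0.
\end{equation*}
Remove this event to obtain $\mathcal E_k$. By \eqref{eq:tstar}, the $x_i$ are bounded and vary by at most $C\omega k_0^{-s/4}$ within a stretch. Taking logarithms gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Psi}]
We condition on the threshold and rate samples, and all bounds are uniform on $\mathcal E_k$. The $x_G$ are $O(\omega)$, hence bounded. The Gram matrices of $\phi_1,\ldots,\phi_L$ are positive definite and continuous in $x\ge0$. So the polynomials $a_x-\log$ and $b_{x,r}$ have coefficients that are continuous in $x$ and bounded at $x=x_G$.

\emph{Part (a).} On $t_i<1$, the $\xi_{i,r}$ are bounded, as are the first two derivatives of $\xi_{i,r}$ and $\cM_xa_x(t_i)$ with respect to $\log t_i$. In an average $U_{r,q}$, a given index occurs in a fraction $O(1/g)$ of the tuples, and two given indices occur in a fraction $O(1/g^2)$. Hence $\partial_iK_G$ and $\partial_i^2K_G$ are $O(1)$, while $\partial_j\partial_iK_G=O(1/g)$ for $j\ne i$. Mixed derivatives across groups vanish, and (a) follows.

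\emph{The mean of $\Psi(\mathbf T)$.} Fix $G$ and write $x=x_G$ and $d_i:=x_i-x$. By Lemma~\ref{Lem:pilot}(b), $|d_i|\le\bar d:=C\omega k_0^{-s/5}$. By \eqref{eq:mean}, for $0\le r\le L$,
\begin{equation*}
E\,\xi_{i,r}=d_i^{\,r}+O(\bar d^{\,L+1}),\qquad
E\,\cM_xa_x(T_i)=\sum_{l=J+1}^L\langle a_x,\phi_l\rangle_x\,d_i^{\,l}+O(\bar d^{\,L+1}).
\end{equation*}
Let $\operatorname{av}$ denote the average over tuples of distinct members of $G$. By independence,
\begin{equation*}
E\,U_{l-q,q}=\operatorname{av}\bigl(d_i^{\,l-q}d_{j_1}\cdots d_{j_q}\bigr)+O(\bar d^{\,L+1}).
\end{equation*}
The means of the $\cM_xa_x(T_i)$ supply the term $q=0$ that is missing from $K_G$, and
\begin{equation*}
\sum_{q=0}^l(-1)^q\binom lq\operatorname{av}\bigl(d_i^{\,l-q}d_{j_1}\cdots d_{j_q}\bigr)
=\operatorname{av}\prod_{\nu=1}^l(d_i-d_{j_\nu})=\operatorname{av}\prod_{\nu=1}^l(x_i-x_{j_\nu}).
\end{equation*}
Thus $x_G$ cancels from each product. Summing over the groups, and using Lemma~\ref{Lem:pilot}(a) and $l\ge J+1\ge2$,
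\begin{align*}
|E\,\Psi(\mathbf T)|&\le Ck\omega^{J+1}\bigl\{(g/k)^{s(J+1)}+k_0^{-1}\bigr\}+Ck\bar d^{\,L+1}\\
&\le C\bigl\{\sqrt{k_0}\,g^{J+1}B_J+1+k_0^{1-s(L+1)/5}\bigr\}.
\end{align*}
This is $o(\sqrt{k_0})$ by the choice of $g$ and $L$.

\emph{The terms $K_G$ do not affect the variance.} For $i\in G$, collecting the tuples that contain $i$ gives
\begin{equation}\label{eq:affine}
K_G=W_{i,0}+\sum_{r=1}^L\xi_{i,r}W_{i,r},
\end{equation}
where the $W_{i,r}$ do not involve $T_i$. Because $l\ge2$ and $q\ge1$, every product in $K_G$ has at least two factors $\xi_{j,r}$ with $r\ge1$. So for $r\ge1$, $W_{i,r}$ is a combination, with bounded coefficients, of boundedly many averages over distinct members of $G\setminus\{i\}$, and each product in these averages retains at least one such factor. Each average has mean $O(\bar d)$. It changes by $O(1/g)$ when one $T_j$ is changed, so its variance is $O(1/g)$ by the Efron--Stein inequality. Hence
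\begin{equation}\label{eq:Wsmall}
E\,W_{i,r}^2=o(1),\qquad1\le r\le L.
\end{equation}
Also $E\,\xi_{i,r}^2=O(\omega)$ for $r\ge1$, since $|\xi_{i,r}|\le C\one\{T_i<1\}+C\omega$. A second use of the Efron--Stein inequality, with \eqref{eq:affine}, gives $\Var(\sum_GK_G)=o(k\omega)=o(k_0)$.

\emph{Part (b).} Since $x_i/x_G\to1$ and the rates are bounded, the law of $\min(T_i,1)$ has density $1+o(1)$, uniformly, with respect to the same law for the rate $x_G$. By \eqref{eq:iso},
\begin{equation*}
\Var\cM_{x_G}a_{x_G}(T_i)=x_GI_J(x_G)+o(\omega),
\end{equation*}
and the fourth moment is $O(\omega)$. The groups contain a fraction $1-o(1)$ of all indices. So by Lemma~\ref{Lem:pilot} the variances sum to
\begin{equation*}
k\omega\Bigl(\int_0^1c_0(w)I_J(x(w))\,dw+o(1)\Bigr)=\frac{k_0}{v_J}(1+o(1)).
\end{equation*}
Lyapunov's theorem and the two preceding steps prove (b).

\emph{Part (c).} Let $f$ be $\log$ or $h_\rho$. By \eqref{eq:affine}, \eqref{eq:Wsmall} and the independence of $T_i$ and $W_{i,r}$,
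\begin{equation*}
E\bigl[\,|f(T_i)\,\partial_iK_G|\,\one\{T_i<1\}\bigr]=o(\omega).
\end{equation*}
So the $K_G$ contribute $o_p(k_0)$ to $\sum_if(T_i)\partial_i\Psi(\mathbf T)$. What remains is the sum of the independent variables $f(T_i)\,T_i\,(a_x'-xa_x)(T_i)\,\one\{T_i<1\}$, with $x=x_G$. Each has second moment $O(\omega)$. Since $f(1)=0$, integration by parts shows that its mean is
\begin{equation*}
x\int_0^1tf(t)\,\bigl(a_x(t)e^{-xt}\bigr)'\,dt+o(\omega)=-x\,\bigl\langle a_x,(tf)'\bigr\rangle_x+o(\omega).
\end{equation*}
Now $(t\log t)'=1+\log t$ and $(th_\rho)'=(1-\rho)h_\rho-1$, while $\langle a_x,1\rangle_x=0$ and $\langle a_x,\log\rangle_x=I_J(x)$. Summing the means and applying Chebyshev's inequality proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:LAN}]
The observations are equivalent to $T_i:=\min(1/M_i,1)$ in problem (i), where the value $1$ is called censored, and to $T_i:=1/M_i$ in problem (ii). In problem (ii), for this proof only, we take $\langle\cdot,\cdot\rangle_x$ over $(0,\infty)$, define $a_x$ and $I_J$ accordingly, and put $\cM_xf(t):=f(t)-x\int_0^tf$. Identity \eqref{eq:iso} remains valid for $f=a_x$, and $xI_J(x)=\sum_{j\ge J}j^{-2}$ for all $x>0$ by \eqref{eq:Laguerre}. Write $x_i:=\omega c_0(i/k)$ and $\delta:=\theta/\sqrt{k_0}$. In both problems,
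\begin{equation}\label{eq:info}
\frac1{k_0}\sum_{i=1}^kx_iI_J(x_i)\to\frac1{v_J}.
\end{equation}
Define smooth functions $\pi_l$ by $1+\log t-a_x(t)=\sum_{l=1}^J\pi_l(x)\phi_l(t)$.

\emph{The prior.} We take $\omega c(i/k)=x_i+d_i$, where the $d_i$ are independent with laws $\nu_{i,\theta}$.

If $J=1$, let $c:=c_0-\delta c_0\,\pi_1(\omega c_0)$, so that $d_i=-\delta x_i\pi_1(x_i)$. Both $[c-c_0]_s$ and $\|c-c_0\|_\infty$ are $O(|\delta|)$, and so $c\in\mathcal C_k$ for large $k$.

If $J\ge2$, put $\eta:=\omega k^{-s}/2$. Let $\chi_1,\ldots,\chi_J$ be the polynomials of degree at most $J$ with $\int_{-1}^1z^j\chi_l(z)\,dz=\one\{j=l\}$ for $0\le j\le J$. Let $d_i:=\eta Z_i$, where $Z_i$ has density
\begin{equation*}
\frac12-\delta x_i\sum_{l=1}^J\pi_l(x_i)\,\eta^{-l}\chi_l(z),\qquad-1\le z\le1.
\end{equation*}
This function integrates to one. It is positive for large $k$, because $|\delta|\omega\eta^{-J}=O(1/B_{J-1})\to0$. Let $c-c_0$ interpolate linearly between the values $d_i/\omega$ at the points $i/k$, with $d_0=0$. Then $\|c-c_0\|_\infty\le k^{-s}/2$, and an increment of $c-c_0$ over a distance $w$ is at most $k^{-s}\min(1,kw)\le w^s$. Again $c\in\mathcal C_k$ for large $k$.

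In both cases $|d_i|\le\bar d:=C\omega(k^{-s}+k_0^{-1/2})$. For smooth $f$, Taylor's formula gives
\begin{equation}\label{eq:moments}
\int f\,d(\nu_{i,\theta}-\nu_{i,0})=-\delta x_i\sum_{l=1}^J\pi_l(x_i)\frac{f^{(l)}(0)}{l!}+o(|\delta|\omega)\sup_{|d|\le\bar d}|f^{(J+1)}(d)|.
\end{equation}
Indeed, the factor in front of the supremum is $O(\delta^2\omega^2)$ if $J=1$, and $O(|\delta|\omega\eta^{-J}\eta^{J+1})$ if $J\ge2$.

\emph{The likelihood of one observation.} Given $d_i=d$, we have $P(1/M_i>t)=\exp\{-(x_i+d)t^{1+\delta}\}$. Let $\mathcal T:=[k_0^{-2},1]$ in problem (i) and $\mathcal T:=[k^{-2},\log^2k]$ in problem (ii). For each $\theta$,
\begin{equation}\label{eq:range}
\sum_iP_{k,\theta}(T_i\notin\mathcal T)\to0.
\end{equation}
Let $Q_i$ be the law of $T_i$ when $d=\delta=0$. Put $\Xi(t):=(1+t)^{J+1}(1+|\log t|)$ at uncensored values and $\Xi:=\omega$ at the censored value. Then $\int\Xi^2\,dQ_i=O(\omega)$ and $|\cM_{x_i}a_{x_i}|\le C\,\Xi$. The estimates that follow are uniform in $i$, $t\in\mathcal T$ and $|d|\le\bar d$.

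For $\delta=0$ and $d_i=d$, the $Q_i$-density of $T_i$ is $f_t(d)=(1+d/x_i)e^{-dt}$ at an uncensored $t$, and $f_t(d)=e^{-d}$ at the censored value. Direct differentiation gives
\begin{equation*}
f_t(d)=1+o(1),\qquad\frac{f_t^{(l)}(0)}{l!}=\frac{\cM_{x_i}\phi_l(t)}{x_i},\qquad|f_t^{(J+1)}(d)|\le\frac{C\,\Xi(t)}\omega.
\end{equation*}
For general $\delta$, the density at an uncensored $t$ is multiplied by
\begin{equation*}
(1+\delta)\,t^\delta\exp\bigl\{-(x_i+d)(t^{1+\delta}-t)\bigr\}=1+\delta\,\cM_{x_i}(1+\log)(t)+o(\delta).
\end{equation*}
At the censored value it is unchanged, and there $\cM_{x_i}(1+\log)=0$. Let $q_{i,\theta}$ be the $Q_i$-density of $T_i$ under $P_{k,\theta}$. Integrate over $d$, and use \eqref{eq:moments} and the definition of the $\pi_l$. On $\mathcal T$ this yields $q_{i,0}=1+o(1)$ and
\begin{equation}\label{eq:score}
\frac{q_{i,\theta}}{q_{i,0}}-1=\delta\,\cM_{x_i}a_{x_i}+o(\delta)\,\Xi.
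\end{equation}

\emph{The product.} Let $X_{i,\theta}$ be the left side of \eqref{eq:score} evaluated at $T_i$, multiplied by $\one\{T_i\in\mathcal T\}$. Under $P_{k,0}$ these variables are independent and bounded by a constant that tends to zero. By \eqref{eq:range}, $\sum_i|EX_{i,\theta}|\to0$. By \eqref{eq:score}, \eqref{eq:iso} and \eqref{eq:info},
\begin{equation*}
\sum_iEX_{i,\theta}^2\to\theta^2/v_J,\qquad\sum_iE(X_{i,\theta}-\theta X_{i,1})^2\to0.
\end{equation*}
So $\Delta_k:=\sum_iX_{i,1}\cd N(0,1/v_J)$ by Lindeberg's theorem. Moreover $\sum_iX_{i,\theta}=\theta\Delta_k+o_p(1)$ and $\sum_iX_{i,\theta}^2\cp\theta^2/v_J$. With probability tending to one, the log-likelihood ratio equals $\sum_i\log(1+X_{i,\theta})$. Expanding the logarithm gives \eqref{eq:LAN}.
\end{proof}

%=====================================================
\appendix
\section{Results concerning Condition C}\label{App:C}

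\begin{prop}\label{Prop:C}
Let $V$ satisfy \eqref{eq:A2}. Suppose that $n/k_0\to\infty$, that $\sqrt{k_0}A(\tau)\to\lambda\in\mathbb R$, and that
\begin{equation}\label{eq:compare}
\max_{i\le k}\ \sup_{z\ge\tau/2}\,\bigl|\log V_i(z)-\log V(z)\bigr|=o(k_0^{-1/2}).
\end{equation}
Then Condition C holds with $u_k=V(\tau)$.
\end{prop}

\begin{proof}
We have $\tau\sim\kappa n/k_0\to\infty$. By Theorem B.2.18 of \citet{dHF06}, applied to $\pm(\log V(z)-\gamma\log z)$, there is $A_0\sim A$ such that, for each $\varepsilon>0$ and all sufficiently large $z$ and $zx$,
\begin{equation*}
\Bigl|\frac{\log V(zx)-\log V(z)-\gamma\log x}{A_0(z)}-\frac{x^\rho-1}\rho\Bigr|\le\varepsilon x^\rho\max(x^{1/16},x^{-1/16}).
\end{equation*}
Take $z=\tau$ and $x=1/t\ge1/2$, multiply by $\sqrt{k_0}|A_0(\tau)|$, and use \eqref{eq:compare}.
\end{proof}

For example, let the raw observations $X_j$ be independent with distribution functions $F^{c_0(j/n)}$, where $[c_0]_s<\infty$. Then \eqref{eq:model} holds with $F_i\equiv F$ and $c(w)=m^{-1}\sum_{j=0}^{m-1}c_0(\max(w-j/n,0))$. This trend satisfies Condition T for every $m$, and \eqref{eq:compare} is trivial.

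\section{The variance and bias factors}\label{App:const}

\begin{prop}\label{Prop:const}
If $p=0$, then $v_J=J^2$ and $\mu_1=1/(1-\rho)$. If $p\in(0,1)$, then $v_1<1$. Moreover $xI_J(x)\to\sum_{j\ge J}j^{-2}$ as $x\to\infty$.
\end{prop}

\begin{proof}
The Legendre polynomial of degree $j\ge1$, shifted to $[0,1]$, has squared norm $1/(2j+1)$. By Rodrigues' formula, its inner product with $\log t$ is $(-1)^{j+1}/(j(j+1))$. Parseval's identity gives
\begin{equation*}
I_J(0)=\sum_{j\ge J}\frac{2j+1}{j^2(j+1)^2}=\frac1{J^2}.
\end{equation*}
For $J=1$ we have $a_0=1+\log t$ and $\langle a_0,h_\rho\rangle_0=-(1-\rho)^{-2}$. This settles the case $p=0$.

Next, let $T$ be exponential with rate $x>0$, and let $Y$ have the law of $-\log T$ given $T<1$. Then $xI_1(x)=(1-e^{-x})\Var Y$. The hazard rate of $Y$ at $y$ is $z/(e^z-1)<1$, where $z=xe^{-y}$. So $Y$ has the law of $\psi(E_1)$ for a function with $\psi'>1$, and $\Var Y=\frac12E(\psi(E_1)-\psi(E_2))^2>1$. For $p>0$ it follows that
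\begin{equation*}
\frac p{v_1}=\int_0^1x(w)I_1(x(w))\,dw>\int_0^1\bigl(1-e^{-x(w)}\bigr)\,dw=p.
\end{equation*}

Finally, a change of scale gives $xI_J(x)=\min_{\deg P<J}\int_0^x(\log t-P(t))^2e^{-t}\,dt$. As $x\to\infty$ the Gram matrices converge, so this tends to the same minimum over $(0,\infty)$. The Laguerre polynomials $L_j$ form an orthonormal basis for the weight $e^{-t}$, and Rodrigues' formula gives $\int_0^\infty L_j(t)\log t\,e^{-t}\,dt=-1/j$ for $j\ge1$. Hence
\begin{equation}\label{eq:Laguerre}
\min_{\deg P<J}\int_0^\infty\bigl(\log t-P(t)\bigr)^2e^{-t}\,dt=\sum_{j\ge J}j^{-2},
\end{equation}
which proves the last claim.
\end{proof}

\end{document}
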